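# Tall Linear Models Can Be Trained in Õ(√K) Epochs with Memory for a 1/K Fraction of the Data Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many passes over the data are needed to train a generalized linear model when the data does not fit in memory. For general convex losses, the known bounds grow polynomially with the condition number, the inverse accuracy, or the dimension. We give a randomized algorithm that needs only $\tilde O(\sqrt K)$ sequential passes in expectation when memory holds $nd/K$ numbers, for $n$ examples in dimension $d$. The dimension, the accuracy, the Lipschitz constant and the radius of the initial level set enter only through logarithms. The result covers every finite convex loss with a finite separable convex regularizer and a bounded initial level set. It requires $K\le\min\{d,n/d\}$, up to logarithmic factors. The algorithm uses exact real arithmetic and polynomial computation between passes. Under the same conditions, $K$ workers holding an arbitrary partition of the data need $\tilde O(\sqrt K)$ rounds, with messages the size of one worker's share.

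## 1 Introduction

The memory close to a processor is usually smaller than the training set, whether it is a cache, a numa node or one machine of a cluster. A solver must then scan the data repeatedly, or split it and synchronize repeatedly. Ioannou, Mendler-Dünner and Parnell [1] observed that splitting raises the number of epochs enough to cancel much of the gain from parallelism. Their SySCD method reduces this loss by re-partitioning the data, but its guarantee still deteriorates linearly with the condition number. This leaves a basic question. If a fraction $1/K$ of the data fits in memory, can the number of epochs be bounded in terms of $K$ alone, up to logarithms? We show that for tall data it can.

*Setup.* Given $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$ with $n\ge\max\{d,3\}$, we minimize

$$\Phi(w)=\sum_{i=1}^n \ell_i(a_i^\top w)+\sum_{k=1}^d\psi_k(w_k). \tag{1}$$

The functions $\ell_i,\psi_k:\mathbb R\to\mathbb R$ are convex and can be evaluated. Problem (1) is the Fenchel dual of the objective $f(A\alpha)+\sum_i g_i(\alpha_i)$ of [1] when $f$ is separable and the conjugates are finite. It includes logistic regression, support vector machines, the Lasso and quantile regression. We assume neither smoothness nor strong convexity.

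**Assumption 1.** All $\|a_i\|_2\le1$. Numbers $R,L\ge1$ are known such that $\Phi(w)\le\Phi(0)$ implies $\|w\|_2\le R$, and every $\ell_i,\psi_k$ is $L$-Lipschitz on $[-2R,2R]$.

For an accuracy $\varepsilon\in(0,1]$ let $\Lambda=\ln(nLR/\varepsilon)$. The notation $\tilde O$ hides powers of $\Lambda$.

An *epoch* is one read-only scan of the pairs $(a_i,\ell_i)$ in a fixed order. The algorithm has $M$ words of memory, each holding a real number or an $O(\Lambda)$-bit integer. Arithmetic, comparisons, square roots, $\exp$ and $\ln$ are exact.

**Contributions.** In this model, and under Assumption 1:

1. We solve (1) in $\tilde O(1+\sqrt{nd/M})$ expected epochs whenever $M\ge C\Lambda^6(n+d^2)$ (Theorem 1). To our knowledge, this is the first high-accuracy bound for general convex losses that falls below $\sqrt d$ epochs with memory smaller than the data.
2. We introduce two tools:
   - *one-sided steps*, a nonlinear substitute for the projection in a Newton step, which permits long interior-point steps;
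   - *a sketch of both examples and features*, which simulates these steps in memory with an error that shrinks with the step.
3. We deduce the same bound for the number of distributed rounds with $O(M)$-word messages, and for approximately solving bounded linear programs (Section 5).

## 2 Background

*Coordinate methods* work on the part of the data that is locally available. This includes CoCoA [2], SySCD [1] and limited-memory solvers [3, 4]. Mendler-Dünner and Lucchi [5] express the gain from re-partitioning through an expected preconditioner. All these rates depend on the conditioning of the data.

*Accelerated variance reduction* needs $\tilde O(1+\sqrt{K\kappa/n})$ rounds for smooth, strongly convex problems [6]. Here $\kappa$ is the smoothness of one example divided by the strong convexity of the averaged objective. One stored sample can serve all rounds [7]. Polynomial dependence on $\kappa$ is unavoidable for methods confined to spans of local gradients and similar vectors [6, 8]. Our algorithm forms linear combinations of the data itself, so those lower bounds do not apply to it.

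*Sampling* gives summaries whose size is polynomial in $1/\varepsilon$ [9]. High accuracy is possible for special losses. One Gram matrix suffices for least squares, and repeated sparsification handles $\ell_p$ losses for fixed $1<p\le2$ [10]. These arguments do not cover the hinge or the absolute loss.

*Linear programming methods* avoid the condition number but pay for the dimension. Clarkson-type methods use a number of passes at least linear in $d$ [11]. Weighted interior-point methods need $\tilde O(\sqrt d)$ iterations [12], which gives $\tilde O(\sqrt d)$ passes for linear programs [13]. The fastest versions run in nearly linear time on tall dense inputs [14, 15], but they use random access to the whole matrix.

We borrow several ideas. Complementary subspaces go back to Goldman and Tucker [16], and alternating projection with rescaling to Chubanov [17]. Leverage weights with a damped exponent come from [12, 14]. Fresh randomness for each small step is used in [18, 19]. Making a vector flat by repeated correction is the idea behind Kashin representations [20]. Separable convex problems are reduced to linear programs in [21].

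## 3 Bottleneck Analysis

The core of (1) is $\ell_1$ regression. For $B\in\mathbb R^{n\times d}$ of rank $d$, with rows $b_j^\top$, let

$$\mathrm{OPT}=\min\{\|By\|_1: y_d=1\}.$$

To test a threshold $\theta>0$, put $N=2n+1$ and consider the subspace

$$S=\Big\{\big(t+By,\ t-By,\ \theta y_d-\textstyle\sum_jt_j\big):t\in\mathbb R^n,\ y\in\mathbb R^d\Big\}\subset\mathbb R^N .$$

A strictly positive vector in $S$ gives $\|By\|_1<\theta y_d$, and hence a solution of value below $\theta$. We call the coordinates $j^+$, $j^-$ and $0$. *Group* $j\ge1$ is $\{j^+,j^-\}$, and group $0$ is $\{0\}$.

An interior-point method keeps positive vectors $x\in\mathbf 1+S^\perp$ and $s\in\mathbf 1+S$ and raises all products $x_is_i$. Let $D=\mathrm{diag}(x_i/s_i)$, and let $P$ be the orthogonal projection onto $S_D=D^{1/2}S$. A Newton step with demand $z\ge0$ adds $(I-P)z$ to $D^{-1/2}x$ and $Pz$ to $D^{1/2}s$. Four obstacles keep this scheme from profiting from extra memory.

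**(B1) Short steps.** If all products are $1$ and $z=\delta\mathbf 1$, an entry of the step can have size of order $\delta\sqrt n$. A large negative entry destroys positivity, and a large positive entry changes $P$.

**(B2) Sketching error.** Correcting these entries takes many adaptive applications of $P$. A sketch returns them with errors, and the errors accumulate.

**(B3) Uneven leverage.** The errors concentrate on rows of high leverage, and these rows change with $D$.

**(B4) General losses.** The losses in (1) need not be piecewise linear.

## 4 Algorithmic Optimizations

We treat (B1)–(B3) in turn and handle (B4) in the analysis. An integer $m\in[1,n]$ sets the memory budget. For vectors, $|f|$, the positive and negative parts $f_+,f_-\ge0$, and inequalities are entrywise. The symbol $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants.

### 4.1 One-Sided Steps

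We track only lower bounds on $x$ and $s$, so that large positive entries can be ignored.

**Definition 1.** Positive vectors $\bar x,\bar s\in\mathbb R^N$ form a *valid pair* if

- $\bar x\le\mathbf 1+x$ for some $x\in S^\perp$;
- $\bar s\le\mathbf 1+s$ for a stored $s\in S$;
- $\bar x_i\bar s_i$ has a common value $\pi_j$ on each group $j$.

From now on $D=\mathrm{diag}(\bar x_i/\bar s_i)$, and $P$ projects onto $S_D$. The central object is the map

$$r(f)=f_+-P|f|=(I-P)f_+-Pf_- .$$

**Lemma 1.** Let $p,q,z\ge0$, $\eta>0$, $f=p-q$ and $\rho=\|r(f)\|$. Set $U=(I-P)z+\eta\,r(f)$ and $V=Pz-\eta\,r(f)$. Then

$$U+V=z,\qquad U\le(I-P)(z+\eta|f|),\qquad V\le P(z+\eta|f|), \tag{2}$$

$$\langle p,U\rangle+\langle q,V\rangle\ge\eta\rho^2-\rho\|z\|. \tag{3}$$

By (2), the pair $(U,V)$ is an admissible change of the lower bounds. By (3), when $\eta$ is large, it is almost nonnegative on average under the weights $(p,q)$. We let online learners choose these weights to penalize negative entries.

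### 4.2 Sketching Examples and Features

For $j\ge1$ define

$$G_j=\frac{D_{j^+}D_{j^-}}{D_{j^+}+D_{j^-}},\quad H=\sum_jG_jb_jb_j^\top,\quad \sigma_j=G_jb_j^\top H^{-1}b_j,\quad \omega_j=\max\Big\{1,\frac nd\sigma_j\Big\},$$

and let $\omega_0=1$. The $\sigma_j$ are leverage scores, so $\omega_j\le n$ and $\sum_j\omega_j\le3n$. Each coordinate inherits the weight of its group. We write $\|h\|_{\infty,\omega}=\max_i|h_i|/\sqrt{\omega_i}$, also for pairs of vectors.

The sketch stores random signed sums of the rows of the scaled matrix, and a smaller number of signed sums of its columns. Together they give an unbiased estimate of $r(f)$. Its mean squared error is governed by $\rho^2$, so the gain $\eta\rho^2$ in (3) can pay for it. This leads to the main lemma.

**Lemma 2 (flat step).** Let $z\ge0$, $\|z\|\le\sqrt m$ and $\tau\in(0,1)$. One can compute $u,v\in\mathbb R^N$ and $s'\in S_D$ such that $u+v=z$, $v\le s'$, $u\le x'$ for some $x'\in S_D^\perp$, and

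$$\|(u_-,v_-)\|_{\infty,\omega}\le\tau,\qquad \|(u_-,v_-)\|\le\tau\sqrt m .$$

This takes $O(\tau^{-2})$ expected epochs and $O(n+d^2+md\,\tau^{-4}\ln^2n)$ words.

For a Newton step, the general bound on the negative entries is $\|z\|$. Lemma 2 therefore allows a demand about $\sqrt m$ times larger.

### 4.3 Leverage-Aware Targets

Lemma 2 tolerates larger errors on groups of large weight, so these groups need larger products. Set

$$\vartheta=\frac1{\ln n},\qquad\beta=\frac{\vartheta}{100},\qquad\delta=\frac{\beta}{100}\sqrt{\frac m{3n}} .$$

The *deficit* of group $j$ at level $\mu$ is $e_j=\ln(\mu\,\omega_j^{1-\vartheta}/\pi_j)$.

Changing the pair also changes the weights. We therefore accept only as much of a step as the deficit requires. Given $u,v$, multiply $D_i$ by $\exp(\gamma)$ if $u_i\ge v_i$ and by $\exp(-\gamma)$ otherwise. Let $h_j(\gamma)$ be the resulting change of $\ln G_j$, and put $h_0\equiv0$. The function $G_j$ is increasing and homogeneous of degree one in $(D_{j^+},D_{j^-})$. Hence $h_j$ is 1-Lipschitz, with $h_j(0)=0$. For any $g_j\ge0$, bisection therefore finds $\gamma_j\in[0,g_j/\vartheta]$ with

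$$g_j\le\gamma_j-(1-\vartheta)h_j(\gamma_j)\le1.01\,g_j. \tag{4}$$

---

**Algorithm 1.** Test of a threshold $\theta\in(0,\theta_{\max}]$ with slack $\varepsilon_0$

1. Set $\bar x=\bar s=\mathbf 1$, $s=0$ and $\mu=1/n$.
2. **While** $\mu<12n\theta_{\max}/\varepsilon_0$:
   - (a) Compute $\omega$, $e$ and $g=(e+\delta\mathbf 1)_+$. For $i$ in group $j$, set $z_i=4\sqrt{\pi_j}\,g_j/\vartheta$.
   - (b) Apply Lemma 2 to $z/\sqrt\mu$ with $\tau=\beta/200$. Multiply its outputs by $\sqrt\mu$ to obtain $u,v,s'$.
   - (c) Add $D^{-1/2}s'$ to $s$.
   - (d) Let $c_j$ be the largest entry of $(u_-,v_-)$ in group $j$, divided by $\sqrt{\pi_j}$. Choose $\gamma_j$ by (4).
   - (e) For $i$ in group $j$, if $u_i\ge v_i$, multiply $\bar x_i$ by $\exp(\gamma_j)$ and $\bar s_i$ by $\exp(-2c_j)$. Otherwise exchange the two factors.
   - (f) Multiply $\mu$ by $\exp(\delta)$.
3. If $s>0$, recover its $y$ by least squares and return $y/y_d$. Otherwise report failure.

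---

### 4.4 Convergence Analysis

**Theorem 1.** Suppose Assumption 1 holds, $\varepsilon\in(0,1]$ and $M\ge C\Lambda^6(n+d^2)$. In the exact-arithmetic model of Section 1, a randomized algorithm with $M$ words always returns $w$ with $\Phi(w)\le\min\Phi+\varepsilon$. Its expected number of epochs is

$$O\Big(\Lambda^{10}\Big(1+\sqrt{nd/M}\Big)\Big).$$

Its expected number of operations is polynomial in $n$ and $\Lambda$.

*Proof sketch.* Appendix A.1 shows how to apply $P$ in $O(1)$ epochs, and A.2 constructs the sketch. A.3 combines the sketch with Lemma 1 and two regret bounds to prove Lemma 2. A.4 shows that the deficits stay small, so that Algorithm 1 is correct and needs $\tilde O(\sqrt{n/m})$ iterations. A.5 reduces (1) to $O(\Lambda)$ problems of $\ell_1$ regression and takes $m\approx M/d$. The appendix gives all details.

## 5 Evaluation

Our evaluation is analytical.

### 5.1 Scalability

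**Corollary 1.** Under the hypotheses of Theorem 1, let the examples be divided arbitrarily among workers. Then (1) can be solved in $O(\Lambda^{10}(1+\sqrt{nd/M}))$ expected rounds, each consisting of one broadcast and one sum-reduction of $O(M)$ words. Each worker needs $O(M)$ words besides its data. In particular, if $M=nd/K$ satisfies the hypothesis, $K$ workers need $\tilde O(\sqrt K)$ expected rounds.

*Proof.* Every epoch of our algorithm computes a sum over examples. Each summand has $O(M)$ entries and depends only on its example and on the memory at the start of the epoch. Outputs that belong to a single example are padded with zeros. So a coordinator can broadcast its memory and collect the sum. ∎

### 5.2 Comparison with Existing Methods

For memory $M=nd/K$, the bounds compare as follows.

| Method | Epochs or rounds | Problems |
|---|---|---|
| CoCoA, SySCD [1, 2] | linear in the condition number | smooth, strongly convex |
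| Variance reduction [6, 7] | $\tilde O(1+\sqrt{K\kappa/n})$ | smooth, strongly convex |
| Interior point [12, 13] | $\tilde O(\sqrt d)$ | linear programs |
| Theorem 1 | $\tilde O(\sqrt K)$ | Assumption 1, $M\ge C\Lambda^6(n+d^2)$ |

Up to logarithms, ill-conditioned and nonsmooth problems thus need no more epochs than variance reduction needs at $\kappa=n$. For example, when $n=d^2$ and $M=n\sqrt d$, the interior-point bound $\tilde O(\sqrt d)$ improves to $\tilde O(d^{1/4})$.

The improvement also applies to linear programs. Consider a feasible program $\min c^\top w$ subject to $a_i^\top w\le t_i$ and $|w_k|\le R_0$. Assume $\|a_i\|\le1$, $|c_k|\le1$, $|t_i|\le R_0$ and $R_0\ge1$. Let $\mathrm{viol}(w)$ be the sum of all constraint violations, and put

$$\Phi(w)=c^\top w+\Gamma\,\mathrm{viol}(w),\qquad\Gamma=2+2dR_0/\varepsilon .$$

Then $\Phi(w)\ge-dR_0+(\Gamma-1)\mathrm{viol}(w)$. Hence Assumption 1 holds with $R=4nR_0$ and $L=\Gamma+1$. An $\varepsilon$-minimizer has total violation at most $\varepsilon$, and its cost exceeds the optimum by at most $\varepsilon$.

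**Remark 1 (scope).** The result is asymptotic, and the logarithmic factors are too large for practical use. We compare memory with the dense size $nd$ and do not exploit sparsity. We do not analyze rounding errors. Computation between epochs is polynomial but not linear, so we claim no gain in running time.

## 6 Conclusion

For tall generalized linear models satisfying Assumption 1, memory for a $1/K$ fraction of the data matrix suffices to train in $\tilde O(\sqrt K)$ expected epochs in exact arithmetic. The requirement is that this memory exceeds $n+d^2$ by a polylogarithmic factor. Conditioning and the placement of the data then have no polynomial effect on the number of epochs. We do not prove that the exponent $1/2$ is optimal, and we leave open whether the local computation can be made nearly linear.

## A Appendix

We use two standard facts.

**(F1) Sign matrices [22].** Let $\Psi$ have $k$ rows and $k$-wise independent entries, uniform on $\{\pm1/\sqrt k\}$. For each unit vector $h$,

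$$\Pr\big[\,|\|\Psi h\|^2-1|>1/4\,\big]\le2\exp(-k/C).$$

If $\Psi$ has $\mathrm{poly}(n)$ entries, they can be generated from a seed of $O(k)$ words.

**(F2) Mirror descent [23].** For arbitrary loss vectors $W_t$, exponential weights on $n_0$ experts with step $\zeta$ has regret at most $\zeta^{-1}\ln n_0+\frac\zeta2\sum_t\|W_t\|_\infty^2$. Projected gradient descent from $0$, on a closed convex set that contains $0$ and lies in the ball of radius $b$, has regret at most $\frac{b^2}{2\zeta}+\frac\zeta2\sum_t\|W_t\|^2$.

### A.1 Structure of the Projection

Let $\mathbf e_i$ denote the unit vectors, and put $S'=S_D+\mathbb R\mathbf e_0$. Since $B$ has rank $d$, the space $S_D$ is a hyperplane in $S'$.

Let $P_0$ project onto the span of $\mathbf e_0$ and the vectors $\sqrt{D_{j^+}}\,\mathbf e_{j^+}+\sqrt{D_{j^-}}\,\mathbf e_{j^-}$. It acts within groups and needs no access to the data.

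Write $H=Z^\top Z$ by Cholesky factorization. Define $Q\in\mathbb R^{N\times d}$ by letting row $0$ vanish and setting

$$Q_{j^\pm}=\pm\sqrt{\frac{D_{j^\mp}\,G_j}{D_{j^+}+D_{j^-}}}\;b_j^\top Z^{-1}.$$

Then $Q^\top Q=I$ and $P_0Q=0$. Moreover,

$$\|Q_i\|^2\le\frac dn\,\omega_i\quad\text{for every row }i. \tag{5}$$

Direct computation gives $(I-P_0)D^{1/2}(By,-By,0)=2QZy$. Hence $P_0+QQ^\top$ projects onto $S'$, and

$$P=P_0+QQ^\top-\nu\nu^\top, \tag{6}$$

where $\nu$ is a unit normal of $S_D$ within $S'$.

To find $\nu$, let $o=\theta B(B^\top B)^{-1}\mathbf e_d$. The vector $x^\circ=(\frac{\mathbf 1-o}2,\frac{\mathbf 1+o}2,1)$ lies in $S^\perp$. Thus $(P_0+QQ^\top)D^{-1/2}x^\circ$ is a multiple of $\nu$. It is nonzero because its coordinate $0$ is nonzero.

It follows that $H$, $\omega$, $\nu$ and any product $Ph$ can be computed in $O(1)$ epochs with $O(n+d^2)$ words.

### A.2 The Sketch

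Let $\mathcal F=\{f'+f'':\|f'\|_1\le1,\ \|f''\|\le1/\sqrt m\}$. To answer $T$ queries from $\mathcal F$, draw the following objects independently. Their products with $Q$ are computed in one epoch.

- A matrix $\Psi$ as in (F1), with $k=\lceil C(m\ln n+d)\rceil$ rows. Store its seed and $\Psi Q$.
- For each $t\le T$, a vector $\xi_t\in\{\pm1\}^N$ of pairwise independent uniform signs. Store its seed and $Q^\top\xi_t$.
- For each $t\le T$, a uniform $\xi'_t\in\{\pm1\}^d$ and a coin $\chi_t\in\{0,1\}$ of mean $d/n$. Store both, and store $Q\xi'_t$ if $\chi_t=1$.

By Markov's inequality, $\sum_t\chi_t\le8Td/n$ with probability at least $7/8$. In that case the total storage is $O(n+d^2+(T+m\ln n)d)$ words.

Call $\Psi$ *good* if $\frac12\|h\|^2\le\|\Psi h\|^2\le\frac32\|h\|^2$ on every subspace spanned by $P_0\nu$, the columns of $Q$, and at most $2m$ unit vectors. There are at most $(N+1)^{2m}$ such subspaces. The unit sphere of each has a $\frac14$-net of size at most $9^{2m+d+1}$. Distortion $\frac14$ on the net implies distortion $\frac12$ on the sphere. By (F1), $\Psi$ is good with probability at least $7/8$.

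**Lemma 3.** Fix a good $\Psi$. Let $f_t\in\mathcal F$ depend arbitrarily on the data, on $\Psi$, and on $(\xi_{t'},\xi'_{t'},\chi_{t'})_{t'<t}$. Without reading the data, one can compute $\hat r_t$ such that, conditionally on these quantities,

$$\mathbb E\,\hat r_t=r(f_t),\qquad\mathbb E\|\hat r_t\|_{\infty,\omega}^2\le C\ln n\,\big(\|r(f_t)\|^2+1/m\big).$$

*Proof.* Drop the index $t$, and let $r=r(f)$ and $\rho=\|r\|$. The vectors

$$\tilde f=|f|-\langle\nu,|f|\rangle\nu,\qquad\phi=f_+-P_0\tilde f$$

can be computed in memory. By (6), $r=\phi-QQ^\top\tilde f$. We first approximate the unknown vector $Q^\top\tilde f$.

Let $f^\circ$ keep the $m$ entries of $f$ of largest absolute value. Removing the $m$ largest entries of $f'$ leaves Euclidean norm at most $1/\sqrt m$. Hence $\|f-f^\circ\|\le2/\sqrt m$. Put

$$\phi^\circ=f^\circ_+-P_0|f^\circ|+\langle\nu,|f|\rangle P_0\nu .$$

Then $\|\phi-\phi^\circ\|\le4/\sqrt m$. The first two terms of $\phi^\circ$ are supported on at most $2m$ coordinates in total.

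Let $y$ minimize $\|\Psi\phi^\circ-\Psi Qy\|$. Since $\Psi$ is good,

$$\|\phi^\circ-Qy\|\le2\|\phi^\circ-QQ^\top\tilde f\|\le2\rho+8/\sqrt m .$$

Define $h=\phi-Qy$ and $h'=Q^\top\tilde f-y$. Then $r=h-Qh'$, and

$$\|h\|\le2\rho+12/\sqrt m,\qquad\|h'\|=\|h-r\|\le3\rho+12/\sqrt m. \tag{7}$$

We cannot compute $h$ or $h'$. However, the sketch gives the two numbers

$$\langle\xi,h\rangle=\langle\xi,\phi\rangle-\langle Q^\top\xi,y\rangle,\qquad\langle\xi',h'\rangle=\langle Q\xi',\tilde f\rangle-\langle\xi',y\rangle,$$

the second whenever $\chi=1$. We return

$$\hat r=\langle\xi,h\rangle\,\xi-\frac nd\,\chi\,\langle\xi',h'\rangle\,Q\xi' .$$

The vectors $h,h'$ do not depend on $(\xi,\xi',\chi)$, so $\mathbb E\hat r=h-Qh'=r$.

Since $\omega\ge1$, the first term has expected squared $\|\cdot\|_{\infty,\omega}$-norm at most $\|h\|^2$. By (5) and Hoeffding's inequality, each $(Q\xi')_i/\sqrt{\omega_i}$ is subgaussian with variance proxy $d/n$. Hence $(\mathbb E\|Q\xi'\|_{\infty,\omega}^4)^{1/2}\le C(d/n)\ln n$. Also $\mathbb E\langle\xi',h'\rangle^4\le3\|h'\|^4$. By Cauchy–Schwarz, the second term has expected squared norm at most

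$$\frac nd\cdot\sqrt3\,\|h'\|^2\cdot C\frac dn\ln n .$$

Now apply (7). ∎

### A.3 Flat Steps

*Proof of Lemma 1.* We have $(I-P)|f|=r(f)+f_-$ and $P|f|=-r(f)+f_+$. This gives (2).

By orthogonality, $\rho^2=\|(I-P)f_+\|^2+\|Pf_-\|^2$. Therefore

$$\langle f,r(f)\rangle=\rho^2-\langle f_+,Pf_-\rangle-\langle f_-,(I-P)f_+\rangle=\rho^2-\langle f_+,f_-\rangle=\rho^2 .$$

Since $p-f_+=q-f_-=\min(p,q)$, the left side of (3) equals

$$\eta\rho^2+\langle(I-P)f_++Pf_-,\,z\rangle+\langle\min(p,q),z\rangle .$$

The last term is nonnegative, and $\|(I-P)f_++Pf_-\|=\rho$. ∎

*Proof of Lemma 2.* Let

$$\lambda=\lceil\ln n\rceil,\qquad T_0=\lceil C_0/\tau^2\rceil,\qquad T=\lambda^2mT_0^2,\qquad\eta=m\sqrt{T_0},$$

with $C_0$ a large constant. Compute $Pz$ and a sketch for $T$ queries. We run $T$ steps, divided into $T_0$ equal blocks.

**The procedure.** Two learners play in the sets

$$\mathcal K_1=\Big\{k\in\mathbb R_{\ge0}^{2N}:\sum_i\sqrt{\omega_i}\,k_i\le1\Big\},\qquad\mathcal K_2=\Big\{k\in\mathbb R_{\ge0}^{2N}:\|k\|\le1/\sqrt m\Big\}.$$

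At step $t$, write the sum of their plays as $k_t^1+k_t^2=(p_t,q_t)$. Then $f_t=p_t-q_t$ lies in $\mathcal F$. Let $\rho_t=\|r(f_t)\|$, and let $W_t=(U_t,V_t)$ be the pair of Lemma 1. Let $\hat W_t$ be the same pair with $\hat r_t$ in place of $r(f_t)$. For a small constant $c>0$, the learners update as follows.

- Learner 1 runs exponential weights on the $2N+1$ vertices of $\mathcal K_1$. It updates at every step, with loss $\langle\cdot,\hat W_t\rangle$ and step size $\zeta_1=c/(\lambda mT_0^{3/2})$.
- Learner 2 runs projected gradient descent. It updates once per block, using the exact block average of $W_t$ and step size $\zeta_2=c/(m\sqrt{T_0})$.

A block average requires one application of $P$, to the average of $|f_t|$. The run therefore takes $O(T_0)$ epochs.

We output $(u,v)=\bar W=\frac1T\sum_tW_t$ and $s'=P(z+\frac\eta T\sum_t|f_t|)$. Averaging (2) gives every claim except the bounds on the negative parts.

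**The negative parts.** Fix a good $\Psi$, and ignore the memory limit for now. Let $\mathrm{Reg}_1$ and $\mathrm{Reg}_2$ be the regrets with respect to the true losses $W_t$, divided by $T$. Then

$$\Xi:=\|\bar W_-\|_{\infty,\omega}+\frac{\|\bar W_-\|}{\sqrt m}=-\min_{\mathcal K_1}\langle k,\bar W\rangle-\min_{\mathcal K_2}\langle k,\bar W\rangle=\mathrm{Reg}_1+\mathrm{Reg}_2-\frac1T\sum_t\langle k^1_t+k^2_t,W_t\rangle .$$

Define $Y\ge0$ by $Y^2=\frac{\eta^2}{mT}\sum_t\mathbb E\rho_t^2$. It is finite because $\mathcal F$ is bounded. By (3) and Jensen's inequality,

$$\mathbb E\,\frac1T\sum_t\langle k^1_t+k^2_t,W_t\rangle\ge\frac{Y^2-Y}{\sqrt{T_0}} .$$

For learner 2, we have $\|W_t\|^2\le(\|z\|+\sqrt2\,\eta\rho_t)^2\le3(m+\eta^2\rho_t^2)$. Hence (F2) and convexity give

$$\mathbb E\,\mathrm{Reg}_2\le\frac1{\sqrt{T_0}}\Big(\frac1{2c}+\frac{3c}2(1+Y^2)\Big).$$

For learner 1 we use an auxiliary sequence, as in [23]. Let $k'_t$ be the plays of exponential weights with the same step size on the losses $W_t-\hat W_t$. Adding the two bounds from (F2) gives, for every $k\in\mathcal K_1$,

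$$\sum_t\Big(\langle k_t^1,\hat W_t\rangle+\langle k'_t,W_t-\hat W_t\rangle-\langle k,W_t\rangle\Big)\le\frac{2\ln(2N+1)}{\zeta_1}+\frac{\zeta_1}2\sum_t\Big(\|\hat W_t\|^2_{\infty,\omega}+\|W_t-\hat W_t\|^2_{\infty,\omega}\Big).$$

Maximize over $k$ and take expectations. The vectors $k_t^1$, $k'_t$ and $W_t$ are determined before the randomness of step $t$ is used. So the left side becomes $T\,\mathbb E\,\mathrm{Reg}_1$.

On the right side, $\mathbb E\|W_t-\hat W_t\|_{\infty,\omega}^2\le4\,\mathbb E\|\hat W_t\|_{\infty,\omega}^2$. By Lemma 3,

$$\frac1T\sum_t\mathbb E\|\hat W_t\|^2_{\infty,\omega}\le2m+C\lambda\,(mY^2+\eta^2/m)\le C'\lambda mT_0(1+Y^2).$$

Therefore $\mathbb E\,\mathrm{Reg}_1\le C\big(1/c+c(1+Y^2)\big)/\sqrt{T_0}$. Combining the three estimates,

$$\sqrt{T_0}\;\mathbb E\,\Xi\le\frac{C_1}c+C_1c\,(1+Y^2)-Y^2+Y$$

for an absolute constant $C_1$. With $c=1/(2C_1)$, the right side is at most $2C_1^2+1$ for every $Y$. For $C_0$ large enough, $\mathbb E\,\Xi\le\tau/8$. Thus $\Xi\le\tau$ with probability at least $7/8$.

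**Repetition.** We abandon an attempt at the start if $\sum_t\chi_t>8Td/n$. By a union bound, an attempt is completed with $\Xi\le\tau$ with probability at least $5/8$. Since $\bar W$ is known exactly, we can check this condition and repeat until it holds. The memory bound follows from A.2. ∎

### A.4 The Outer Loop

For a vector $g$ indexed by groups, define the norm

$$\mathcal N_\omega(g)=\max\Big\{\max_j|g_j|,\ \Big(\frac1m\sum_j\omega_jg_j^2\Big)^{1/2}\Big\}.$$

**Lemma 4.** Whenever Algorithm 1 tests its loop condition, $(\bar x,\bar s)$ is valid and $\mathcal N_\omega(e_+)\le\beta$.

*Proof.* Initially $\pi_j=1$ and $\mu\omega_j\le1$, so $e\le0$. Assume the claim at the start of an iteration. In Steps 2–4, primes denote values at its end.

**Step 1: the flat step applies.** Since $\sum_j\omega_j\le3n$, we have $\mathcal N_\omega(\delta\mathbf 1)\le\beta/100$. Hence $\mathcal N_\omega(g)\le1.01\beta$. Wherever $g_j>0$ we have $\pi_j\le2\mu\omega_j$. Groups have at most two coordinates, so

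$$\|z\|^2\le64\,\mu m\,(1.01\beta/\vartheta)^2\le\mu m,$$

as Lemma 2 requires.

Next, $\omega_j^\vartheta\le\exp(1)$ and $e_j\le\beta$ imply $\pi_j\ge\mu\omega_j/4$ for every $j$. The two bounds of Lemma 2 then give

$$\mathcal N_\omega(c)\le2\tau=\beta/100 .$$

**Step 2: validity.** Note that $D^{1/2}S_D^\perp=S^\perp$. By Lemma 2, the first two conditions of Definition 1 hold, with the updated $s$, for the vectors with entries

$$\bar x_i(1+u_i/\sqrt{\pi_j}),\qquad\bar s_i(1+v_i/\sqrt{\pi_j}).$$

Because $u_i+v_i=z_i$, the larger of these two factors is at least $1+2g_j/\vartheta\ge\exp(\gamma_j)$. The smaller is at least $1-c_j\ge\exp(-2c_j)$. So the new pair is valid, with $\pi'_j=\pi_j\exp(\gamma_j-2c_j)$.

**Step 3: change of the leverage scores.** Let $\Delta_j=h_j(\gamma_j+2c_j)$. For $j\ge1$ this equals $\ln(G'_j/G_j)$. We have

$$|\Delta_j|\le0.02,\qquad|\Delta_j-h_j(\gamma_j)|\le2c_j .$$

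Hence each leverage score and each weight changes by a factor of at most $\exp(0.04)$.

We also need a finer bound. For $j$ with $\sigma_j>0$ and $1\le l\le n$, put

$$\Pi_{jl}=G_jG_l\,(b_j^\top H^{-1}b_l)^2/\sigma_j .$$

Then $\sum_l\Pi_{jl}=1$ and $\sum_j\sigma_j\Pi_{jl}=\sigma_l$. By Jensen's inequality, every vector $k$ satisfies

$$\max_j|(\Pi k)_j|\le\max_l|k_l|,\qquad\sum_j\sigma_j(\Pi k)_j^2\le\sum_l\sigma_lk_l^2 . \tag{8}$$

The coefficients $\varphi_l=G_lb_l^\top H^{-1}b_j$ satisfy $\sum_l\varphi_lb_l=b_j$. Cauchy–Schwarz therefore gives $b_j^\top H'^{-1}b_j\le\sum_l\varphi_l^2/G'_l$. It follows that

$$\ln\frac{\sigma'_j}{\sigma_j}\le\Delta_j+\ln\sum_l\Pi_{jl}\exp(-\Delta_l)\le\Delta_j+\exp(0.02)\,(\Pi\Delta_-)_j . \tag{9}$$

**Step 4: contraction.** Abbreviate $h_j=h_j(\gamma_j)$. If $h_j<0$, then (4) and $\gamma_j\ge|h_j|$ give $2(1-\vartheta)|h_j|\le1.01g_j$. Put $k=0.505\,g+2c$. Then

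$$(1-\vartheta)h_-+2c\le k,\qquad(1-\vartheta)\Delta_-\le k,\qquad\mathcal N_\omega(k)\le0.531\beta .$$

By the lower bound in (4), the new deficit satisfies

$$e'_j=e_j+\delta-\gamma_j+2c_j+(1-\vartheta)\ln\frac{\omega'_j}{\omega_j}\le2c_j+(1-\vartheta)\Big(\ln\frac{\omega'_j}{\omega_j}-h_j\Big).$$

There are two cases.

- If $\omega'_j\le\omega_j$, then $e'_j\le k_j$.
- If $\omega'_j>\omega_j$, then $\omega'_j=n\sigma'_j/d$ and $\omega'_j/\omega_j\le\sigma'_j/\sigma_j$. So (9) gives $e'_j\le4c_j+\exp(0.02)(\Pi k)_j$. In this case we also have $\omega_j\le\exp(0.04)\,n\sigma_j/d$.

Use (8) and $n\sigma_l/d\le\omega_l$ for the groups in the second case, and add the weighted squares from the two cases. This yields

$$\mathcal N_\omega(e'_+)\le4\,\mathcal N_\omega(c)+\sqrt2\,\exp(0.04)\,\mathcal N_\omega(k)\le0.83\beta .$$

Finally, $\mathcal N_{\omega'}\le\exp(0.02)\,\mathcal N_\omega$, so $\mathcal N_{\omega'}(e'_+)\le\beta$. ∎

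**Theorem 2.** Let $B\in\mathbb R^{n\times d}$ have rank $d$, with $n\ge3$. Let $1\le m\le n$ and $\varepsilon>0$, and let $V_0\ge\max\{\mathrm{OPT},\varepsilon\}$ be known. In exact arithmetic, one can find $y$ with $y_d=1$ and $\|By\|_1\le\mathrm{OPT}+\varepsilon$ using $O(n+d^2+md\ln^6n)$ words and

$$O\big(\sqrt{n/m}\;\ln^3n\;\ln^2(nV_0/\varepsilon)\big)$$

expected epochs over the rows of $B$.

*Proof.* Put $\varepsilon_0=\varepsilon/2$ and $\theta_{\max}=V_0+\varepsilon_0$. We first show that Algorithm 1 succeeds whenever $\mathrm{OPT}\le\theta-\varepsilon_0$.

Take an optimal $y^\star$ and set $t_j=|b_j^\top y^\star|+\varepsilon_0/(2n)$. The corresponding $s^\star\in S$ has all entries at least $\varepsilon_0/(2n)$, and their sum is at most $2\theta$. Validity gives $\langle\bar x,s^\star\rangle\le\langle\mathbf 1,s^\star\rangle$. Hence $\bar x_i\le4n\theta_{\max}/\varepsilon_0$ for all $i$.

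At termination, Lemma 4 gives $\pi_j\ge\exp(-\beta)\mu\ge8n\theta_{\max}/\varepsilon_0$. Thus $\bar s\ge2\cdot\mathbf 1$, and $s\ge\bar s-\mathbf 1>0$.

So a success yields a solution of value below $\theta$, and a failure proves $\mathrm{OPT}>\theta-\varepsilon_0$. The test succeeds at $\theta_{\max}$. Bisecting $[0,\theta_{\max}]$ down to length $\varepsilon_0$ gives a solution of value at most $\mathrm{OPT}+2\varepsilon_0$.

There are $O(\ln(nV_0/\varepsilon))$ tests, each with $O(\delta^{-1}\ln(nV_0/\varepsilon))$ iterations. Each iteration calls Lemma 2 with $\tau=\Theta(1/\ln n)$. The stated bounds follow. ∎

### A.5 Overall Rate

*Proof of Theorem 1.* Treat each $\psi_k$ as the loss of an additional example $\mathbf e_k$. There are then at most $2n$ losses.

**Lipschitz extension.** Outside $[-2R,2R]$, replace every loss by its linear continuation with slope $-L$ on the left and $L$ on the right. The losses are now convex and $L$-Lipschitz on $\mathbb R$, and the objective is unchanged on $\|w\|\le2R$.

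The level set $\{\Phi\le\Phi(0)\}$ is also unchanged. If the new level set contained a point of norm above $R$, then by convexity it would contain one with norm in $(R,2R]$. This contradicts Assumption 1.

**The model.** Let $w$ lie in this level set, and let $w^\star$ be a minimizer. Put $\upsilon=\varepsilon/(16nL)$, and let $J=O(\Lambda)$ be minimal with $2^J\upsilon\ge2R$. Write $z_i=a_i^\top w$. Let $\hat\ell_i$ interpolate $\ell_i$ linearly at the points

$$z_i\quad\text{and}\quad z_i\pm2^l\upsilon\quad(0\le l\le J),$$

with slopes $-L$ and $L$ beyond the extreme points. Then $\hat\ell_i$ is convex and $L$-Lipschitz, and $\hat\ell_i\ge\ell_i$. We claim that for $|t|\le2R$,

$$\hat\ell_i(z_i+t/2)\le\tfrac12\ell_i(z_i)+\tfrac12\ell_i(z_i+t)+L\upsilon. \tag{10}$$

For $|t|<\upsilon$ this follows from the Lipschitz bounds. Otherwise there is a breakpoint $z_i+t'$ with $t'$ between $t/2$ and $t$. By convexity of both functions,

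$$\frac{\hat\ell_i(z_i+t/2)-\ell_i(z_i)}{|t|/2}\le\frac{\ell_i(z_i+t')-\ell_i(z_i)}{|t'|}\le\frac{\ell_i(z_i+t)-\ell_i(z_i)}{|t|},$$

which proves (10).

Let $\hat\Phi(\cdot)=\sum_i\hat\ell_i(a_i^\top\cdot)$. Summing (10) with $t=a_i^\top(w^\star-w)$ gives

$$\hat\Phi\big(\tfrac{w+w^\star}2\big)\le\tfrac12\Phi(w)+\tfrac12\Phi(w^\star)+\varepsilon/8 .$$

Since $\Phi\le\hat\Phi$, every $\frac\varepsilon8$-minimizer $w'$ of $\hat\Phi$ satisfies

$$\Phi(w')-\Phi(w^\star)\le\tfrac12\big(\Phi(w)-\Phi(w^\star)\big)+\varepsilon/4 .$$

Start from $w=0$, whose error is at most $2nLR$. After each stage keep the better of $w$ and $w'$, so that the iterate stays in the level set. After $O(\Lambda)$ stages the error is at most $\varepsilon$.

**Each stage is an $\ell_1$ regression.** The extreme slopes of $\hat\ell_i$ are $\pm L$. Therefore, with $z_{il}$ denoting its breakpoints,

$$\hat\ell_i(z)=\mathrm{const}+\sum_l\lambda_{il}\,|z-z_{il}|,\qquad\lambda_{il}\ge0,\qquad\sum_l\lambda_{il}=L .$$

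Let $B$ have the rows $\lambda_{il}(a_i^\top,-z_{il})$ and one further row $(0,\dots,0,1)$. It has $n'=O(n\Lambda)$ rows. It has rank $d+1$, because the examples include all $\mathbf e_k$. The function $w'\mapsto\|B(w',1)\|_1$ differs from $\hat\Phi$ by a constant, and its value at $w$ is at most $V_0=9nLR$. One epoch over the examples generates the rows of $B$ in order, so $B$ need not be stored.

**Counting.** Apply Theorem 2 with $m=\min\{n',\lfloor M/(C_2d\Lambda^6)\rfloor\}$, where $C_2$ is a large constant. If the constant in Theorem 1 is large enough, then $m\ge1$ and the algorithm fits in $M$ words. Moreover,

$$\sqrt{n'/m}=O\big(1+\Lambda^{7/2}\sqrt{nd/M}\big).$$

Each of the $O(\Lambda)$ stages takes $O(\Lambda^5\sqrt{n'/m})$ expected epochs, which gives the stated bound. The work per epoch consists of polynomially many learner steps, function evaluations and linear-algebra operations on objects of size polynomial in $n$ and $\Lambda$. ∎
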